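# Limits of polynomial and sparse preconditioning of the GSOR method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be symmetric positive definite and $T$ symmetric positive semidefinite. The preconditioned GSOR method of Hezari, Edalatpour and Salkuyeh multiplies the system $(W+iT)u=b$ by a scalar and converges with a factor below $3-2\sqrt2\approx0.172$. We study what is gained when the scalar is replaced by a matrix, for stationary GSOR with one relaxation parameter and exact inner solves. If $W$ and $T$ commute, a polynomial of degree one in $W$ and $T$ gives the factor zero. We prove that in the worst case polynomials give nothing: for every degree, the best two-sided block polynomial preconditioner, tuned to the given matrices, still has the worst-case factor $3-2\sqrt2$. In contrast, a generic five-point matrix is made exactly real by a left preconditioner with a 13-point stencil, so that GSOR stops after one step. On large grids, twelve nonzeros per row do not suffice to make such a matrix real.

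**Keywords:** complex symmetric systems; GSOR method; preconditioning; lower bound; noncommutative polynomials

## 1. INTRODUCTION

We are concerned with the complex symmetric linear system
$$Au=(W+iT)u=b,\tag{1}$$
in which $W\in\mathbb R^{n\times n}$ is symmetric positive definite and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Separating real and imaginary parts gives a real system with the matrix
$$\mathcal A=\begin{bmatrix}W&-T\\T&W\end{bmatrix}.$$

Many methods solve (1) through real systems of order $n$. Axelsson and Kucherov [2] preconditioned a Schur complement by a real combination of $W$ and $T$ and obtained a condition number of at most 2. Bai, Benzi and Chen [3] introduced the preconditioned MHSS iteration, and Benzi and Bertaccini [4] studied block preconditioners for $\mathcal A$. Salkuyeh, Hezari and Edalatpour [5] applied block SOR to $\mathcal A$, which is known as the GSOR method.

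Hezari, Edalatpour and Salkuyeh [1] proposed to run GSOR on $\mathcal P\mathcal A$ for a nonsingular real matrix $\mathcal P$, and called this the PGSOR method. They chose
$$\mathcal P_\omega=\begin{bmatrix}\omega I&I\\-I&\omega I\end{bmatrix},$$
which multiplies (1) by $\omega-i$. With optimal parameters, the convergence factor is below $3-2\sqrt2$ for all $W$ and $T$. Later variants introduce further scalar parameters [6, 7]. The optimality results known to us all concern the parameters of a fixed scheme.

There is good reason to try matrices in place of $\omega-i$. We have
$$(W-iT)(W+iT)=W^2+T^2+i(WT-TW).\tag{2}$$
If $W$ and $T$ commute, as they do in three of the four test problems of [1], this matrix is real and GSOR terminates in one step. One might hope that a better polynomial in $W$ and $T$ retains part of this gain in general.

Our first result is that none does. We allow left and right $2\times2$ block preconditioners whose blocks are arbitrary real noncommutative polynomials in $W$ and $T$ of degree at most $d$. For every $d$ and $\eta>0$ there is one pair $W,T$ on which all of them, with any relaxation parameter, leave a GSOR factor above $3-2\sqrt2-\eta$. The same holds for the sharper factor of [1] on each prescribed spectral interval of $W^{-1}T$ (Theorem 2.4). The proof combines a two-scale family of matrices with the theory of full matrices over a free algebra, due to Amitsur and Cohn [8–10].

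Our second result is that sparsity is not the obstacle. For a generic five-point matrix $A$ there is a nonsingular $L$ with a 13-point stencil such that $LA$ is real (Theorem 3.1). On large grids, 13 is the least number of nonzeros per row with this property (Theorem 3.2). For every five-point matrix in (1), the same stencil makes the GSOR factor arbitrarily small (Corollary 3.1). We do not claim that the resulting solver is cheaper than that of [1].

Making $LA$ real means finding a common left multiple, $(\operatorname{Re}L)T=-(\operatorname{Im}L)W$. Approximate relations of this type underlie the commutator preconditioners of Elman et al. [11]. The idea of obtaining exact ones by counting unknowns and equations on sets with small boundary goes back to Tamari's work on the Ore condition [12]. Counting gives individual rows of $L$, and the additional work is to make $L$ nonsingular.

We write $\sigma(X)$ for the spectrum of $X$ and $\rho(X)$ for its spectral radius. Real and imaginary parts are taken entrywise for matrices and coefficientwise for polynomials. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the real parameters concerned.

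Section 2 treats polynomial preconditioners and Section 3 treats sparse ones. Section 4 contains examples, and Section 5 concludes the paper.

## 2. THE PGSOR METHOD WITH POLYNOMIAL PRECONDITIONERS

We first recall two known results. The first is Theorem 2.4 of [1], rewritten by means of the identity $(\omega\mu-1)/(\omega+\mu)=\tan(\arctan\mu-\operatorname{arccot}\omega)$.

**Theorem 2.1** (see [1]). *Let $\sigma(W^{-1}T)\subset[\mu_1,\mu_2]$, where $0\le\mu_1<\mu_2$, and put $\theta=\arctan\mu_2-\arctan\mu_1$. With optimal parameters, GSOR applied to $\mathcal P_\omega\mathcal A$ has a convergence factor of at most $\tan^2(\theta/4)<3-2\sqrt2$.*

Let $\mathbb C\langle w,t\rangle$ be the algebra of polynomials in two noncommuting variables. A $k\times k$ matrix over this algebra is *full* if it is not the product of a $k\times k'$ and a $k'\times k$ matrix with $k'<k$. Every nonzero polynomial is a full $1\times1$ matrix.

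**Theorem 2.2** (see [10, Lemma 2.2]). *A square matrix $\Phi$ over $\mathbb C\langle w,t\rangle$ is full if and only if $\det\Phi(X,Y)\ne0$ for some complex square matrices $X,Y$ of a common order.*

Let $\mathcal B=(B_{ij})$ be a real $2\times2$ block matrix with nonsingular diagonal blocks of equal order. Its GSOR iteration matrix is
$$\mathcal G_\alpha(\mathcal B)=\begin{bmatrix}B_{11}&0\\\alpha B_{21}&B_{22}\end{bmatrix}^{-1}\begin{bmatrix}(1-\alpha)B_{11}&-\alpha B_{12}\\0&(1-\alpha)B_{22}\end{bmatrix}.$$
Define
$$r(\mathcal B)=\min_{\alpha\in\mathbb R}\rho(\mathcal G_\alpha(\mathcal B)),\qquad H=I-B_{11}^{-1}B_{12}B_{22}^{-1}B_{21}.$$
Since $\mathcal G_0=I$ and $\rho(\mathcal G_\alpha)\ge|1-\alpha|$, the minimum is attained in $[0,2]$. Hence $r\le1$, and $r$ is continuous in $\mathcal B$. The next lemma rests on Young's eigenvalue relation [13].

**Lemma 2.1.**

*(a) The number $r(\mathcal B)$ depends only on $\sigma(H)$ and does not decrease when this set is enlarged. It is unchanged if $\mathcal B$ is multiplied on either side by a nonsingular real block diagonal matrix.*

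*(b) If $\mathcal B$ is singular, then $r(\mathcal B)=1$.*

*(c) If $h,h'\in\sigma(H)$ and $|h|=\chi|h'|>0$, then $r(\mathcal B)\ge(\sqrt\chi-1)/(\sqrt\chi+1)$.*

*Proof.* Block elimination gives
$$\det(\lambda I-\mathcal G_\alpha)=\det\big((\lambda+\alpha-1)^2I-\alpha^2\lambda(I-H)\big).$$
So the eigenvalues of $\mathcal G_\alpha$ are the roots $\lambda_1,\lambda_2$ of the quadratics $(\lambda+\alpha-1)^2-\alpha^2\lambda(1-h)$, for $h\in\sigma(H)$. Block diagonal factors change $H$ by a similarity, and (a) follows.

Evaluating the quadratic at $\lambda=1$ gives $\alpha^2h=(1-\lambda_1)(1-\lambda_2)$. If $r<1$, the optimal $\alpha$ therefore satisfies
$$(1-r)^2\le\alpha^2|h|\le(1+r)^2\qquad\text{for all }h\in\sigma(H).$$
This proves (c). It also proves (b), because $\det\mathcal B=\det B_{11}\det B_{22}\det H$. □

A *polynomial preconditioner* is a pair $\mathcal L=(\ell_{ij})$, $\mathcal R=(r_{ij})$ of $2\times2$ matrices of real polynomials in $w,t$. Its degree is the largest degree of an entry. It is *admissible* for $(W,T)$ if
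$$\mathcal B=\mathcal L(W,T)\,\mathcal A\,\mathcal R(W,T)$$
has nonsingular diagonal blocks. In terms of the complex polynomials $L_i=\ell_{i1}-\sqrt{-1}\,\ell_{i2}$ and $R_j=r_{1j}+\sqrt{-1}\,r_{2j}$, we have
$$B_{ij}=\operatorname{Re}\big(L_i(W,T)\,A\,R_j(W,T)\big).\tag{3}$$
We always assume that these four polynomials are nonzero, since otherwise the preconditioner is never admissible.

Fix $\mu_1,\mu_2$ and $\theta$ as in Theorem 2.1. Let $\mathcal C$ be the class of real symmetric pairs $(W,T)$, of any order, with $W$ positive definite and $\sigma(W^{-1}T)\subset(\mu_1,\mu_2)$. This class is open in each order, and it is closed under direct sums, positive scaling and simultaneous congruence. The worst-case factor of a preconditioner is
$$F(\mathcal L,\mathcal R)=\sup\{r(\mathcal B):(W,T)\in\mathcal C,\ (\mathcal L,\mathcal R)\text{ is admissible for }(W,T)\}.$$

Every preconditioner has a *reduced form*, obtained in two steps. First replace each $L_i$ and $R_j$ by its nonzero homogeneous component of lowest degree. Then cancel a real left factor of maximal degree from each $L_i$, and a real right factor of maximal degree from each $R_j$. Factors of a nonzero homogeneous polynomial are homogeneous. Thus in a reduced preconditioner all four polynomials are homogeneous, no $L_i$ has a nonconstant real left factor, and no $R_j$ has a nonconstant real right factor.

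**Lemma 2.2.** *Given finitely many full matrices over $\mathbb C\langle w,t\rangle$, there is an integer $n_0$ with the following property. For each multiple $n$ of $n_0$, all of them are nonsingular at a generic real symmetric pair of order $n$.*

*Proof.* It suffices to treat one matrix $\Phi$. By Theorem 2.2, in some order neither $\det\Phi(X,Y)$ nor $\det\Phi(X^T,Y^T)$ vanishes identically. Choose $X,Y$ at which both are nonzero. Then $\Phi$ is nonsingular at $(X\oplus X^T,\,Y\oplus Y^T)$.

Write $\begin{bmatrix}0&I\\I&0\end{bmatrix}=Q^TQ$ with a complex matrix $Q$. Then $Q(X\oplus X^T)Q^{-1}$ and $Q(Y\oplus Y^T)Q^{-1}$ are symmetric. Taking direct sums, we see that $\det\Phi$ is a nonzero polynomial on complex symmetric pairs in every multiple of this order. Its restriction to real symmetric pairs is therefore nonzero. □

**Lemma 2.3.** *Let $L=wL'+tL''$ and $R=R'w+R''t$ be nonconstant and homogeneous. Suppose that $L$ has no nonconstant real left factor and $R$ has no nonconstant real right factor. Then the matrices*
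$$\Phi_L=\begin{bmatrix}\operatorname{Re}L'&\operatorname{Im}L'\\\operatorname{Re}L''&\operatorname{Im}L''\end{bmatrix},\qquad\Psi_R=\begin{bmatrix}\operatorname{Re}R'&\operatorname{Re}R''\\\operatorname{Im}R'&\operatorname{Im}R''\end{bmatrix}$$
*are full.*

*Proof.* Suppose that $\Phi_L=\begin{bmatrix}p\\q\end{bmatrix}\begin{bmatrix}f_1&f_2\end{bmatrix}$, and put $g=wp+tq$. Then $\operatorname{Re}L=gf_1$ and $\operatorname{Im}L=gf_2$. So $g$ is a left factor of $L$, homogeneous of positive degree.

One of $gf_1$, $gf_2$ is a nonzero real homogeneous polynomial. Group its terms according to their last $\deg L-\deg g$ letters. The coefficient of each such word is a real polynomial and a scalar multiple of $g$, and at least one coefficient is nonzero. Hence $g$ is a scalar multiple of a real polynomial, contrary to the hypothesis. The proof for $\Psi_R$ is the mirror image. □

The next lemma is the main step.

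**Lemma 2.4.** *If a reduced preconditioner is not constant, then $F(\mathcal L,\mathcal R)=1$.*

*Proof.* Apply Lemma 2.2 to the matrices $\Phi_{L_i}$ and $\Psi_{R_j}$ of the nonconstant $L_i$ and $R_j$, and take $n=n_0$. Choose $(\hat W,\hat T)\in\mathcal C$ of order $2n$, with $n\times n$ blocks $W_{ij}$ and $T_{ij}$, and put $\hat A=\hat W+i\hat T$. We require that

1. these $\Phi_{L_i}$ and $\Psi_{R_j}$ are nonsingular at $(W_{11},T_{11})$;
2. $Z=\begin{bmatrix}W_{11}&T_{11}\\W_{21}&T_{21}\end{bmatrix}$ is nonsingular;
3. $\operatorname{Re}(L_iR_i\hat A)$ is nonsingular whenever $L_i$ and $R_i$ are both constant.

Each condition is generic and $\mathcal C$ is open, so such a pair exists.

For $\varepsilon>0$ let $D=\operatorname{diag}(I,\sqrt\varepsilon I)$ and $E_\varepsilon=D^2$, and consider the pair
$$(W,T)=(D\hat WD,\,D\hat TD)\in\mathcal C.$$
We have $WD=D(\hat WE_\varepsilon)$ and $DW=(E_\varepsilon\hat W)D$, and likewise for $T$. Hence $B_{ij}=D\hat B_{ij}(\varepsilon)D$, where
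$$\hat{\mathcal B}(\varepsilon)=\mathcal L(\hat WE_\varepsilon,\hat TE_\varepsilon)\begin{bmatrix}\hat W&-\hat T\\\hat T&\hat W\end{bmatrix}\mathcal R(E_\varepsilon\hat W,E_\varepsilon\hat T).$$
This matrix is a polynomial in $\varepsilon$. We show that $\hat{\mathcal B}(0)$ is singular but has nonsingular diagonal blocks. Lemma 2.1(a),(b) and continuity then give $r(\mathcal B)=r(\hat{\mathcal B}(\varepsilon))\to1$ as $\varepsilon\to0$.

Put $J=\begin{bmatrix}I\\0\end{bmatrix}\in\mathbb R^{2n\times n}$, so that $E_0=JJ^T$.

*Singularity.* Suppose that some $L_i$ is nonconstant. The corresponding block row of $\mathcal L(\hat WE_0,\hat TE_0)$ vanishes on $\ker J^T\times\ker J^T$, a space of dimension $2n$. The other block row either vanishes there too or is constant, so it has rank at most $n$ on this space. Thus $\mathcal L(\hat WE_0,\hat TE_0)$ is singular. If some $R_j$ is nonconstant, the same argument applies to the transpose of $\mathcal R(E_0\hat W,E_0\hat T)$.

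*Diagonal blocks.* Call a complex $2n\times n$ matrix $X$ *regular* if $[\operatorname{Re}X,\ \operatorname{Im}X]$ is nonsingular. Right multiplication by a nonsingular complex matrix preserves regularity. If $X$ and $Y^T$ are regular, then
$$\operatorname{Re}(XY)=[\operatorname{Re}X,\ \operatorname{Im}X]\begin{bmatrix}\operatorname{Re}Y\\-\operatorname{Im}Y\end{bmatrix}\quad\text{is nonsingular.}\tag{4}$$
We have $J^T(\hat WE_0)=W_{11}J^T$ and $(E_0\hat W)J=JW_{11}$, and likewise for $\hat T$. For nonconstant $L_i$ and $R_i$, respectively, this gives
$$L_i(\hat WE_0,\hat TE_0)=XJ^T,\quad X=Z\begin{bmatrix}L_i'\\L_i''\end{bmatrix},\qquad R_i(E_0\hat W,E_0\hat T)=JY,\quad Y=[R_i',\ R_i'']Z^T,$$
where the primed polynomials are evaluated at $(W_{11},T_{11})$. By conditions 1 and 2, the matrices $X$, $Y^T$ and $\hat AJ=(J^T\hat A)^T$ are regular. Also $J^T\hat AJ=W_{11}+iT_{11}$ is nonsingular, because $W_{11}$ is positive definite.

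According to which of $L_i$ and $R_i$ are constant, the block $\hat B_{ii}(0)$ equals
$$\operatorname{Re}\big(X(J^T\hat AJ)Y\big),\quad\operatorname{Re}\big(R_iXJ^T\hat A\big),\quad\operatorname{Re}\big(L_i\hat AJY\big)\quad\text{or}\quad\operatorname{Re}(L_iR_i\hat A).$$
The first three are nonsingular by (4), and the last by condition 3. □

**Lemma 2.5.** *If the preconditioner is constant, then $F(\mathcal L,\mathcal R)\ge\tan^2(\theta/4)$.*

*Proof.* Take the scalar pair $(1,\tan\varphi)$ with $\varphi\in(\varphi_0-\theta/2,\varphi_0+\theta/2)$, where $\varphi_0=(\arctan\mu_1+\arctan\mu_2)/2$. Put $\beta_i=\arg(L_iR_i)$. By (3),
$$H=\frac{\det\mathcal B}{B_{11}B_{22}}=\frac c{f(\varphi)},\qquad f(\varphi)=\cos(\varphi+\beta_1)\cos(\varphi+\beta_2),$$
where $c$ does not depend on $\varphi$. The preconditioner is admissible whenever $f(\varphi)\ne0$. If $c=0$, Lemma 2.1(b) gives $F=1$, so let $c\ne0$.

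We claim that $\sup|f|/\inf|f|\ge\sec^2(\theta/2)$, the extrema being taken over the admissible $\varphi$. If $f$ has a zero in the closed interval, the ratio is infinite. Otherwise, for $\psi=\varphi_0+\beta_i$,
$$0<\cos(\psi-\tfrac\theta2)\cos(\psi+\tfrac\theta2)=\cos^2\psi\cos^2\tfrac\theta2-\sin^2\psi\sin^2\tfrac\theta2\le\cos^2\psi\cos^2\tfrac\theta2 .$$
Multiplying the two inequalities shows that $|f|\le\cos^2(\theta/2)\,|f(\varphi_0)|$ at one of the endpoints, which proves the claim.

Lemma 2.1(c), applied to direct sums of two scalar pairs, now gives
$$F\ge\frac{\sec(\theta/2)-1}{\sec(\theta/2)+1}=\tan^2(\theta/4).\qquad\square$$

**Theorem 2.3.** *Every polynomial preconditioner satisfies $F(\mathcal L,\mathcal R)\ge\tan^2(\theta/4)$. If its reduced form is not constant, then $F(\mathcal L,\mathcal R)=1$.*

*Proof.* By Lemmas 2.4 and 2.5, it suffices to show that passing to the reduced form does not increase $F$. Write the lowest homogeneous components as $L_i^0=g_iL_i^\flat$ and $R_j^0=R_j^\flat\tilde g_j$, where $g_i,\tilde g_j$ are the cancelled real factors. Let $\mathcal B^0$ and $\mathcal B^\flat$ be the corresponding matrices (3).

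Take a pair in $\mathcal C$ for which the reduced form is admissible. Replace it by a direct sum of copies of itself, and then perturb it slightly. By Lemma 2.2 we can make all $g_i(W,T)$ and $\tilde g_j(W,T)$ nonsingular in this way, while changing $r(\mathcal B^\flat)$ arbitrarily little. Since $B^0_{ij}=g_iB^\flat_{ij}\tilde g_j$, Lemma 2.1(a) gives $r(\mathcal B^0)=r(\mathcal B^\flat)$.

At the pair $(\tau W,\tau T)\in\mathcal C$, the original preconditioner gives
$$B_{ij}=\tau^{\deg L_i^0+1+\deg R_j^0}\big(B_{ij}^0+O(\tau)\big).$$
It is therefore admissible for small $\tau>0$. The powers of $\tau$ amount to block diagonal factors, so $r(\mathcal B)\to r(\mathcal B^0)$ as $\tau\to0$. □

In Theorem 2.3 the preconditioner is fixed before the matrices, whereas the parameter $\omega$ of [1] is chosen after them. The next theorem allows every coefficient to be chosen in that way.

**Theorem 2.4.** *For every integer $d\ge0$ and every $\eta>0$ there is a pair $(W,T)\in\mathcal C$ such that*
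$$\rho\Big(\mathcal G_\alpha\big(\mathcal L(W,T)\,\mathcal A\,\mathcal R(W,T)\big)\Big)>\tan^2(\theta/4)-\eta$$
*for all real $\alpha$ and all polynomial preconditioners of degree at most $d$ that are admissible for $(W,T)$.*

*Proof.* By Lemma 2.1(a) we may scale $L_1,L_2,R_1,R_2$ so that each coefficient vector has norm one. These normalized preconditioners form a compact set.

For each of them, Theorem 2.3 provides a pair in $\mathcal C$ for which it is admissible and $r(\mathcal B)>\tan^2(\theta/4)-\eta$. Both properties persist, with the same pair, in a neighbourhood of that preconditioner. Finitely many such neighbourhoods cover the compact set. Let $(W,T)$ be the direct sum of the corresponding pairs.

For any preconditioner admissible for $(W,T)$, the matrix $H$ is the direct sum of the matrices $H$ of the summands. On at least one summand $r$ exceeds $\tan^2(\theta/4)-\eta$, and Lemma 2.1(a) completes the proof. □

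Combining Theorems 2.1 and 2.4, and then taking $\mu_1=0$ and $\mu_2\to\infty$, gives the following.

**Corollary 2.1.** *For every $d\ge0$,*
$$\sup_{(W,T)\in\mathcal C}\ \inf_{\mathcal L,\mathcal R,\alpha}\rho(\mathcal G_\alpha(\mathcal B))=\tan^2(\theta/4),$$
*where the infimum is over real $\alpha$ and admissible polynomial preconditioners of degree at most $d$. If the supremum is taken over all pairs in (1), of all orders, its value is $3-2\sqrt2$.*

**Remark 2.1.** The pair in Theorem 2.4 must depend on $d$, because $A^{-1}$ is a polynomial in $A$ for any fixed $A$. The proof gives no explicit bound on the order or the condition number of that pair.

## 3. THE PGSOR METHOD WITH SPARSE PRECONDITIONERS

Let $\Omega=\{1,\dots,m\}^2$, and let $|\cdot|$ denote the $\ell^1$ norm on $\mathbb Z^2$. A *five-point matrix* is a complex symmetric matrix $A=(a_{jk})_{j,k\in\Omega}$ with $a_{jk}=0$ for $|j-k|>1$. A *13-point matrix* is a complex matrix $L=(l_{jk})$ with $l_{jk}=0$ for $|j-k|>2$. We use the preconditioner
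$$\mathcal P_L=\begin{bmatrix}\operatorname{Re}L&-\operatorname{Im}L\\\operatorname{Im}L&\operatorname{Re}L\end{bmatrix},$$
which equals $\mathcal P_\omega$ when $L=(\omega-i)I$. The matrix $\mathcal P_L\mathcal A$ is the real form of $LA$. If $LA$ is real and nonsingular, then $\mathcal G_1(\mathcal P_L\mathcal A)=0$.

**Theorem 3.1.** *For a generic five-point matrix $A$ there is a nonsingular 13-point matrix $L$ such that $LA$ is real. Each row of $L$ is obtained by solving a real linear system of order at most 26.*

*Proof.* Fix $v\in\Omega$ and let $S=\{j\in\Omega:|j-v|\le2\}$. Row $v$ of $L$ is a vector $(z_j)_{j\in S}$. Row $v$ of $LA$ is real if and only if
$$\operatorname{Im}\sum_{j\in S}z_ja_{jk}=0\qquad(k\in\Omega,\ |k-v|\le3).\tag{5}$$
Away from the boundary, these are 25 equations in 26 real unknowns.

We assign equation $k$ to a node $\pi(k)$. In coordinates centred at $v$, set $\pi(0,0)=(0,0)$ and
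$$\pi(1,0)=\pi(2,0)=(1,0),\qquad\pi(3,0)=\pi(2,1)=(2,0),\qquad\pi(1,1)=\pi(1,2)=(1,1),$$
and extend $\pi$ by quarter turns about $v$. Then $\pi(k)$ is either $k$ or a neighbour of $k$ closer to $v$. It lies in the rectangle spanned by $v$ and $k$, and hence in $S$. The node $v$ receives one equation, and every other node receives at most two.

Make (5) a square system by adding the following equations: $\operatorname{Re}z_v=1$; $\operatorname{Re}z_j=0$ for each $j\ne v$ that receives one equation; and $z_j=0$ for each $j$ that receives none. By Cramer's rule, the resulting rows are rational functions of the real and imaginary parts of $A$. It remains to find one $A$ for which all these systems are nonsingular and $\det L\ne0$.

Let $A_\tau$ be $A$ with its off-diagonal entries multiplied by $\tau>0$. In the system for $A_\tau$, substitute $z_j=\tau^{|j-v|}\zeta_j$ and divide equation $k$ by $\tau^{|k-v|}$. The added equations keep their form. In equation $k$, the terms from neighbours $j$ farther from $v$ than $k$ acquire the factor $\tau^2$, and the other terms do not contain $\tau$. As $\tau\to0$ we thus obtain a limit system, in which equation $k$ involves only $k$ and its neighbours closer to $v$.

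The determinant $\Delta_v(A)$ of the limit system is a nonzero polynomial. To see this, for each node $j$ set $a_{jk}=a_{kj}=1$ for the first equation $k$ that it receives and $a_{jk}=a_{kj}=i$ for the second, and set all other entries to zero. There is no conflict, because the pair $\{\pi(k),k\}$ determines $k$. The limit system then prescribes the real and imaginary parts of each $\zeta_j$ separately, so it is nonsingular.

Choose $A$ with $\Delta_v(A)\ne0$ for all $v$. For small $\tau$, all the systems for $A_\tau$ are nonsingular and the $\zeta_j$ stay bounded. Hence the off-diagonal entries of $L$ are $O(\tau)$, while its diagonal entries have real part one. So $L$ is nonsingular for small $\tau$. □

**Corollary 3.1.** *Let $A$ in (1) be any five-point matrix and let $\eta>0$. There is a nonsingular 13-point matrix $L$ with $\rho(\mathcal G_1(\mathcal P_L\mathcal A))<\eta$.*

*Proof.* Apply Theorem 3.1 to a generic five-point matrix $A'$ near $A$, so that $C=LA'$ is real and nonsingular. Then $LA=C(I+N)$ with $N=(A')^{-1}(A-A')$, and
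$$H-I=\big((I+\operatorname{Re}N)^{-1}\operatorname{Im}N\big)^2 .$$
This tends to zero as $A'\to A$. The nonzero eigenvalues of $\mathcal G_1$ are those of $I-H$. □

**Remark 3.1.** The inner matrix $P=\operatorname{Re}(LA)$ has a 25-point stencil and need not be symmetric. Replacing $L$ by $P^TL$ leaves the iteration matrix unchanged and gives the symmetric positive definite inner matrix $P^TP$. The number of nonzeros per row remains bounded independently of $m$.

We now show that 13 cannot be lowered in Theorem 3.1. For a vertex set $S$ in a graph, let $N[S]$ be the union of $S$ and its neighbours. The first lemma is a special case of the discrete isoperimetric inequality [14], and we include a short proof.

**Lemma 3.1.** *If $S\subset\mathbb Z^2$ and $|S|\le12$, then $|N[S]|\ge2|S|$.*

*Proof.* Colour $\mathbb Z^2$ as a chessboard. After a rotation by $45^\circ$ and a scaling, each colour class is a copy of $\mathbb Z^2$, and the neighbours of a set $U$ in one class form a translate of $U+\{0,1\}^2$. If $U\ne\emptyset$ meets $p$ rows and $q$ columns of this copy, then $|U+\{0,1\}^2|\ge|U|+p+q+1$ and $pq\ge|U|$. So a set of $s\ge1$ nodes of one colour has at least $2s+\gamma(s)$ neighbours, where
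$$\gamma(s)=\lceil2\sqrt s\,\rceil+1-s.$$
For $s=1,\dots,10$ the values of $\gamma$ are $2,2,2,1,1,0,0,-1,-2,-2$.

Let the nonempty set $S$ have $s_1\ge s_2$ nodes of the two colours. If $s_2\le1$, the larger class and its neighbours give $|N[S]|\ge2s_1+3\ge2|S|$. If $s_2\ge2$, then $|N[S]|\ge2|S|+\gamma(s_1)+\gamma(s_2)$. The listed values show that $\gamma(s_1)+\gamma(s_2)\ge0$ when $s_1+s_2\le12$. □

**Lemma 3.2.** *Let $S$ be a vertex set in a finite graph, with $|N[S']|\ge2|S'|$ for all $S'\subset S$. Let $A=W+iT$ be a generic complex symmetric matrix whose off-diagonal entries are supported on the edges. Then no nonzero vector $z$ supported in $S$ has $Az$ real.*

*Proof.* Apply Hall's theorem to two copies of $S$. This gives injections $f,g$ on $S$ with disjoint images and $f(j),g(j)\in N[\{j\}]$. Put $U=f(S)\cup g(S)$. Since $\operatorname{Im}(Az)=T\operatorname{Re}z+W\operatorname{Im}z$, it suffices to show that
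$$\det[T_{U,S},\ W_{U,S}]=\sum_{V\subset U,\ |V|=|S|}\pm\det T_{V,S}\,\det W_{U\setminus V,S}$$
is a nonzero polynomial.

Replacing each $t_{jk}$ by $\delta_j\delta_kt_{jk}$ multiplies the term indexed by $V$ by $\prod_{j\in V}\delta_j\prod_{j\in S}\delta_j$. These monomials are distinct, so different terms cannot cancel. It is therefore enough to show that the term with $V=f(S)$ is nonzero.

The arrows $j\to f(j)$ form disjoint paths and cycles, with fixed points counted as cycles. Set $t_{jj}=1$ at the vertices of the cycles, set $t_{j,f(j)}=t_{f(j),j}=1$ along the paths, and set all other entries to zero. With each path taken in its natural order, $T_{f(S),S}$ is triangular with unit diagonal. Thus $\det T_{f(S),S}$ is a nonzero polynomial. The same argument applies to $\det W_{g(S),S}$. □

**Theorem 3.2.** *Let $m\ge47$ and let $A$ be a generic five-point matrix. If $L$ is any nonsingular complex matrix with $LA$ real, then at least $(m-46)^2$ rows of $L$ have 13 or more nonzeros.*

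*Proof.* By Lemmas 3.1 and 3.2, we may assume that the conclusion of Lemma 3.2 holds for all the finitely many sets $S$ with $|S|\le12$ whose neighbourhood in $\mathbb Z^2$ lies in $\Omega$.

Call $v\in\Omega$ central if both its coordinates lie in $[24,m-23]$. Since $\det L\ne0$, the $(m-46)^2$ central nodes can be matched to distinct rows of $L$ that are nonzero at those nodes. Suppose that the row $z^T$ matched to $v$ has at most 12 nonzeros.

Let $S$ be the part of its support that can be reached from $v$ within the support by steps of length at most two. Then $S$ lies within distance 22 of $v$, so its neighbourhood in $\mathbb Z^2$ lies in $\Omega$. The rest of the support has a neighbourhood disjoint from $N[S]$. Hence the restriction $z_S$ of $z$ to $S$ is nonzero and $Az_S$ is real, which contradicts Lemma 3.2. □

**Remark 3.2.** Consider a graph in which every set of at most $s$ vertices satisfies $|N[S]|\ge2|S|$. For a generic $A$ on this graph, Lemma 3.2 shows that every row of a nonsingular $L$ with $LA$ real has more than $s$ nonzeros. There are expanders of bounded degree with $s$ proportional to $n$, and on these $L$ must be dense.

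## 4. EXAMPLES

The following examples are evaluated in closed form. The first illustrates Lemma 2.4, and the other two show the limits of Theorem 3.1.

**Example 4.1.** Take
$$W=\begin{bmatrix}1&0\\0&\varepsilon\end{bmatrix},\qquad T=\begin{bmatrix}1&\sqrt\varepsilon/2\\\sqrt\varepsilon/2&\varepsilon\end{bmatrix},\qquad0<\varepsilon\le1.$$
The eigenvalues of $W^{-1}T$ are $1/2$ and $3/2$ for every $\varepsilon$. With the preconditioner $W-iT$ of (2), a direct computation gives
$$H=hI,\qquad h=\frac{65\varepsilon}{4+57\varepsilon+4\varepsilon^2}.$$
By Young's formula [13], the optimal factor is $(1-\sqrt h)/(1+\sqrt h)$. Table I compares it with the factor of [1]. The polynomial preconditioner is exact for the commuting pair $\varepsilon=1$, but its factor tends to one as the two scales separate.

**Table I.** Optimal convergence factors for Example 4.1.

| Preconditioner | $\varepsilon=1$ | $\varepsilon=10^{-2}$ | $\varepsilon=10^{-4}$ | $\varepsilon=10^{-6}$ |
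|---|---|---|---|---|
| $W-iT$ | 0 | 0.452 | 0.923 | 0.992 |
| $(\omega-i)I$, optimal $\omega$ | 0.017 | 0.017 | 0.017 | 0.017 |

**Example 4.2.** Theorem 3.1 does not hold for all five-point matrices. Let $m=2s-1\ge7$, and let $A$ act on each horizontal grid line separately by
$$(Az)_k=J_k-J_{k+1},\qquad J_k=c_k(z_k-z_{k-1}),\qquad z_0=z_{m+1}=0,$$
where $c_k=2+i$ for $k\le s$ and $c_k=1+2i$ for $k>s$. Both $W$ and $T$ are positive definite.

If $Az$ is real, then all the $J_k$ on a line have the same imaginary part. If $z$ is a row of a 13-point matrix, some $J_k$ on that line vanishes, so all of them are real. Then $z_s$ is a real multiple of both $1/(2+i)$ and $1/(1+2i)$, and so $z_s=0$. Every 13-point matrix $L$ with $LA$ real therefore has a zero column.

**Example 4.3.** Consider the Helmholtz problem of [1, Example 3.4], with mesh size $h=1/(m+1)$ and
$$W=K+\sigma_1h^2I,\qquad T=\sigma_2h^2I,\qquad\sigma_1\ge0,\quad\sigma_2>0.$$
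Here $K$ is the five-point Dirichlet Laplacian with diagonal entries 4. Let $L$ be a nonsingular 13-point matrix with $LA$ real. Then $L=Y\bar A$, where $Y=-\operatorname{Im}L/(\sigma_2h^2)$ is a real 13-point matrix.

Each row $y$ of $Y$ is supported in a $5\times5$ square, so
$$\|y\bar A\|_2\ge\|yW\|_2\ge8\sin^2(\pi/12)\,\|y\|_2\ge\tfrac12\|y\|_2 .$$
Each column of $Y$ has at most 13 nonzeros, and hence $\|Y\|_2\le2\sqrt{13}\,\|L\|_2$. Applying $L$ to the lowest eigenvector of $K$ shows that its smallest singular value is at most $(2\pi^2+\sigma_1+\sigma_2)h^2\|Y\|_2$. Therefore
$$\|L\|_2\|L^{-1}\|_2\ge\frac{h^{-2}}{2\sqrt{13}\,(2\pi^2+\sigma_1+\sigma_2)}.$$
For this problem, the condition number of every exact 13-point preconditioner grows at least as fast as that of $A$.

## 5. CONCLUDING REMARKS

We have studied how far the convergence factor of the PGSOR method can be lowered by a change of preconditioner. For stationary GSOR with one relaxation parameter, the scalar preconditioner of [1] is optimal in the worst case among all two-sided block polynomial preconditioners of any fixed degree. This holds on every spectral interval, and even when the coefficients are tuned to the matrices.

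Preconditioners built from the individual entries behave differently. On five-point grids, a 13-point stencil makes the factor arbitrarily small for every matrix in (1), and it makes a generic matrix exactly real. On large grids, twelve nonzeros per row cannot achieve the latter. The price is a wider inner stencil and, as Example 4.3 shows, possibly an ill-conditioned preconditioner.

Two questions remain open here. The first is how the degree needed to improve on $3-2\sqrt2$ grows with the condition number of $A$. The second is whether a sparse preconditioner can give a uniformly smaller factor on expanders, where it cannot make a generic matrix real.
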